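# Universal In-Context Learning by Prompting Linear RNNs with Raw Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed Linear RNN can be prompted to approximate any continuous function, provided that the prompt is written by someone who knows the function. We ask how much of this survives when the prompt is only a stream of noisy examples. We construct a single Linear RNN, without gates, normalisation or positional encoding, that is consistent for every distribution of examples. For any prescribed rational smoothness $\beta$, the same weights attain the minimax risk $N^{-2\beta/(2\beta+d)}$ at every context length $N$. To simplify the construction, we introduce clocked programs, which compile to Linear RNNs that schedule their own computation with an irrational rotation. We also show that such a rotation is needed. A model whose eigenvalues are real or have rational angles cannot converge to the mean label of every cyclically repeated dataset. This holds at any depth, with multiplicative gates and in exact real arithmetic.

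## 1 Introduction

A pretrained sequence model can acquire a new task from its prompt while its weights stay fixed. A basic theoretical question is how far this can go. Petrov et al. (2024) gave an answer for fully recurrent architectures: one fixed Linear RNN approximates any continuous function if it reads the query and then a suitable prompt. Their prompt lists the cells of a grid, the size of the cells and the exact value of the target on each. The author of the prompt thus chooses the resolution and supplies clean values, and the model looks up the answer.

In-context *learning* asks for more. The prompt is a list of examples $(X_t,Y_t)$ at uncontrolled locations and with noisy labels. The model must shrink its own resolution as the list grows, average the nearby labels and divide by their number. A Linear RNN appears to lack the means for this. It cannot multiply or divide two variables, it is not told the length of the list, and no state can be reset according to its own value.

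Optimal rates for nonparametric regression in context have been established for transformers. Kim et al. (2024) use a number of parameters polynomial in the context length $N$, and Ching et al. (2026) reduce this to $\Theta(\log N)$. In both works the model is chosen for a given $N$. For fixed weights, Nagler (2023) showed that a one-layer softmax transformer has vanishing variance but does not localise around the query.

We show that a fixed Linear RNN can do all of this, and we identify a feature of its state matrices that it cannot do without. Our contributions are as follows:

1. We introduce *clocked programs*, which have loops, multiplication and division and still compile to ungated Linear RNNs.
2. We construct a Linear RNN that is consistent for every distribution of examples and for every repeated dataset. It attains the minimax rate for Hölder functions of a prescribed rational smoothness. Neither its size nor its weights depend on $N$ (Theorem 1).
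3. We show that one model comes within a factor $N^{\delta}$ of the minimax rate for all smoothness levels at once, for any prescribed $\delta>0$ (Corollary 1).
4. We prove that no Gated Linear RNN with real eigenvalues, or with rational rotation angles, is such a learner (Theorem 2). This class contains the Linear and Gated Linear RNNs constructed by Petrov et al.

## 2 Preliminaries

**Fully recurrent architectures.** We use the definitions of Petrov et al. (2024). A model is a finite stack of layers

$$s_t=As_{t-1}+Bx_t+b,\qquad y_t=\phi(s_t)\qquad\text{(Linear RNN)},$$

or of the same layers with $y_t=\gamma(x_t)\odot\phi(s_t)$ (Gated Linear RNN). Here $\phi$ and $\gamma$ are ReLU networks, and the initial states count as weights.

The token at time $0$ is $(q,0)$, where $q\in[0,1]^d$ is the query. The token at time $t\ge1$ is an example $(X_t,Y_t)\in[0,1]^d\times[0,1]$. We write $\hat f_N(q)$ for the output at time $N$. As in their work, the query has to come first. Were it last, the output would be piecewise polynomial in $q$, with degree and number of pieces bounded independently of $N$.

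**Theory of recurrent models in context.** Abadie et al. (2026) build an RNN for a given target whose error decreases with its running time. There the target is stored in the weights. Arda et al. (2026) prove a regret floor for one-layer fixed-transition state-space models in Bayesian linear regression, and show that normalisation and further depth escape it. Sarrof et al. (2024) and Grazzi et al. (2025) show that, at finite precision, nonnegative eigenvalues preclude parity and real triangular transitions preclude counting modulo three. Our lower bound starts from their observation that such recurrences settle on repetitive inputs. It then needs a further arithmetic argument, because the correct output in our problem also settles.

**Estimation theory.** When the examples are i.i.d., $\mu$ denotes the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. We call a model a *universal in-context learner* if it has two properties.

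- **(L1) Random examples.** For every distribution of $(X,Y)$ and $\mu$-almost every $q$, we have $\hat f_N(q)\to f(q)$ almost surely.
- **(L2) Repeated examples.** Suppose that the examples form a deterministic sequence from a finite set, each element of which has a limiting frequency. If the input $q$ has positive frequency, then $\hat f_N(q)$ converges to the frequency-weighted mean of the labels at $q$.

Property (L1) is the pointwise, almost sure form of universal consistency (Stone, 1977). Property (L2) includes cycling through a fixed dataset.

Throughout, $|\cdot|$ is the maximum norm on vectors and $\mathbb B(q,r)$ is its closed ball. Put $\ell=\lceil\beta\rceil-1$. A function is *$\beta$-Hölder* with constant $H$ if its derivatives up to order $\ell$ are bounded by $H$, and those of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $H$. We call $\mu$ *regular* if it has a density bounded above and away from zero on the cube. The minimax squared error over such distributions has order $N^{-2\beta/(2\beta+d)}$ (Stone, 1982). Finally, $\operatorname{clip}(x,a,b)=\max(a,\min(x,b))$.

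## 3 Clocked Programs

We build on the language LSRL of Petrov et al., which assembles Linear RNNs from acyclic combinations of ReLU networks and linear states. On top of it we add loops whose length grows with the context.

**Signals.** A *signal* is an output coordinate of a Linear RNN whose state matrices are block diagonal, with blocks $0$, $1$ and planar rotations. Such matrices are diagonal in complex coordinates. A complex signal is a pair of real ones. We use two rules.

- **(S1)** Constants and coordinates of the current token are signals. So is any ReLU network of signals, including minima, maxima and clips.
- **(S2)** If $z$ is a complex signal and $|\lambda|=1$, then so is $s_t=\lambda s_{t-1}+z_t$, with $s_{-1}=0$.

Both rules follow by running models in parallel and adding a layer. Variables pass through layers via $A=0$ and $x=x_+-(-x)_+$.

By induction on the layers, every signal is bounded by a polynomial in $t$, uniformly over inputs. The time $t$ is a signal, and hence so is $\mathbf 1[t=t_0]=(1-|t-t_0|)_+$. Each coordinate of the query is a signal too: it is the running sum of the minimum of $\mathbf 1[t=0]$ and that coordinate of the token.

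**The clock.** A *quasi-polynomial* in integers $n,j$ is a finite sum of terms $c\,n^aj^b\lambda^n\nu^j$, with integers $a,b\ge0$ and $|\lambda|=|\nu|=1$. The one that drives our models is

$$\eta=\eta_n=\frac{8}{\pi^2}\,n\sin^2(\pi\sqrt2\,n).$$

Consider the Pell numbers $1,2,5,12,29,\dots$, which are the positive $n$ for which $m^2-2n^2=\pm1$ has an integer solution. Appendix A shows that

$$n\eta_n=1+O(n^{-2})\ \text{ on Pell numbers},\qquad \liminf n\eta_n\ge4\ \text{ on the other positive integers}.\tag{1}$$

So $\eta$ both marks a geometric sequence of times and supplies the reciprocal of each marked time.

Let $\mathcal P$ be the set of Pell numbers above a large constant $n_0$. Consecutive elements have ratio in $[2.4,2.5]$. For $n\in\mathcal P$, *slot $i$ of round $n$* consists of the times $t=in+j$ with $0\le j<n$.

**Lemma 1.** *Fix $i\ge1$ and a quasi-polynomial $R$. The sequence that equals $R(n,j)$ at step $j$ of slot $i$ of each round $n$, and $0$ at all other times, is a signal.*

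**Syntax.** A clocked program is run once in each round. It has vector-valued *accumulators* $a_1,\dots,a_K$, which start at zero and persist between rounds. *Expressions* are built from the accumulators by finitely many uses of

$$\psi\big(z,R(n)\big)\qquad\text{and}\qquad\sum_{j=0}^{n-1}\psi\big(z,\,jz,\,R(n,j)\big).$$

Here $z$ is a possibly empty list of earlier expressions, $R$ is a list of real quasi-polynomials and $\psi$ is a ReLU network. The program is a finite list of *updates*

$$a_k\mathrel{+}=\sum_{j=0}^{n-1}\psi\big(z,\,jz,\,R(n,j),\,X_{(j)}-q,\,Y_{(j)}\big),$$

followed by a returned expression. The pairs $(X_{(j)},Y_{(j)})$ are $n$ fresh examples. In an update of $a_k$, the expressions $z$ may involve only $a_1,\dots,a_{k-1}$. This restriction keeps the computation graph acyclic.

**Compilation.** Every loop occupies a slot and is summed by a linear state. That state cannot be cleared for the next round, so we later run the same loop with the opposite sign. We run two staggered copies of the program, so that one of them always holds a finished answer.

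**Lemma 2.** *For every clocked program there are a signal and a constant $c>0$ with the following properties. At every large time $N$, the signal equals the value returned by one of two copies of the program in a round $n\in[cN,N]$. The copy and the round depend only on $N$. In each copy, each update reads the examples of a slot with a fixed index, and all these slots are disjoint.*

Lemmas 1 and 2 are proved in Appendix A.

**Arithmetic.** Four derived operations make programs easier to write.

*Exact scaling.* We have $nz=\sum_{j<n}z$. For a rational $\alpha=a/b\in(0,1)$, put $J=\lceil n^{1-\alpha}\rceil$. This is the number of $j\ge0$ with $j^b<n^{b-a}$. If a polynomial $M(n)$ bounds $|z|$, then

$$Jz=\sum_{j<n}\operatorname{clip}(z,-G_j,G_j),\qquad G_j=\big(M(n)(n^{b-a}-j^b)\big)_+ .$$

In particular, the following are expressions:

$$\kappa=J\eta^2,\qquad h=n\kappa=(1+o(1))\,n^{-\alpha}.\tag{2}$$

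*Weighted updates.* Let $w=n^uJ^v$ with integers $u\ge1$ and $v\ge0$. To perform $a\mathrel{+}=w\sum_j\psi_j$, insert an accumulator $a'$ just before $a$. Then run the three updates

$$a\mathrel{-}=wa',\qquad a'\mathrel{+}=\sum_j\psi_j,\qquad a\mathrel{+}=wa'.$$

*Division.* Define $\operatorname{div}(x,y)=\sum_{j<n}\operatorname{clip}(nx-jy,0,\eta)$, which always lies in $[0,2]$. If $y\ge\eta$, the positive terms are those with $j<nx/y$, and all but at most one of them equal $\eta$. Hence

$$\operatorname{div}(x,y)=\operatorname{clip}(x/y,0,1)+O(1/n)\qquad\text{for }y\ge\eta.\tag{3}$$

For ratios in $[-1,1]$ we use $\operatorname{div}(x,y)-\operatorname{div}(-x,y)$.

*Multiplication.* For $x,y\in[0,1]$ we have $\sum_{j<n}\min\{x,(ny-j)_+\}=nxy+O(1)$. Dividing by $n$ gives $xy+O(1/n)$. Splitting signs and rescaling extends this to any fixed bounded range.

**Prior work on these mechanisms.** Clearing a register by undoing its computation is due to Bennett (1973). That sets such as the Fibonacci numbers are cut out by inequalities involving a quadratic irrational rotation is classical, and was studied systematically by Byszewski and Konieczny (2018). Below we multiply fresh data by comparing it with varying thresholds, as in stochastic computing (Gaines, 1969). The estimators are variants of recursive kernel regression (Devroye and Wagner, 1980) and of local polynomial regression, and their analysis uses standard tools (Györfi et al., 2002).

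## 4 Universal In-Context Learning with Linear RNNs

**Theorem 1.** *Fix $d\ge1$ and a rational $\beta>0$. There is an ungated Linear RNN, whose state matrices are block diagonal with blocks $0$, $1$ and planar rotations, such that:*

*(a) It is a universal in-context learner.*

*(b) If the examples are i.i.d., $f$ is continuous and $\mu$ dominates a positive multiple of Lebesgue measure on the cube, then $\sup_q|\hat f_N(q)-f(q)|\to0$ almost surely.*

*(c) If the examples are i.i.d., $f$ is $\beta$-Hölder, and either $\beta\le1$ or $\mu$ is regular, then for every $N\ge1$,*

$$\mathbb E\int(\hat f_N-f)^2\,d\mu\le C\,N^{-2\beta/(2\beta+d)}.$$

*The constant depends only on $d$, $\beta$, $H$ and, if $\beta>1$, the density bounds. The weights depend only on $d$ and $\beta$.*

Part (b) contains universal in-context approximation of continuous $[0,1]$-valued functions. It also shows that the prompt needs no design, since almost every noisy sample will do.

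### 4.1 Learning arbitrary regression functions

The idea is to average the labels of the examples within distance $h$ of the query. We take $h$ from (2), with $\alpha=1/(2\beta+d)$ and, for now, $\beta\le1$.

```
accumulator (A, B) = (0, 0)
in each round n:
    h = n * J * eta^2
    (A, B) += n^2 * sum over j < n of ( min(k_j, relu(Y_j - j*eta)), k_j )
        where k_j = clip(h - |X_j - q|, 0, eta)
    return div(A, B)
```

**Listing 1: A clocked program for kernel regression.**

Two details need explanation. First, the model cannot form the product $k_jY_j$, because each example is visible for only one step. It compares the label with a rising threshold instead. For fixed $k\in[0,\eta]$ and $y\in[0,1]$, counting the nonzero terms gives

$$\sum_{j<n}\min\{k,(y-j\eta)_+\}=k\,(ny+O(1)).\tag{4}$$

The product is therefore correct in expectation over a slot, up to the error in (4).

Second, a fixed ReLU network has bounded slope, so a narrow kernel must also be low. Without correction, the early and inaccurate rounds would never lose their influence. The weight $n^2$, applied after the examples have passed, makes the recent rounds dominate.

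Appendix B proves Theorem 1 for $\beta\le1$.

### 4.2 Learning smooth functions

For $\beta>1$, local averages have too much bias, so we fit a local polynomial of degree $\ell$. This requires the moments $\mathbb E[\mathbf 1\{|V|\le h\}V^\nu Y^e]$, where $V=X-q$, $e\in\{0,1\}$ and $\nu$ is a multi-index of total degree $|\nu|\le2\ell$.

We obtain them with two thresholds. One sweeps slowly across the window, and the other oscillates quickly across the range of the labels. Put $r=2\ell+1$ and $\theta_j=\pi\sqrt2\,j$. For $a\in\mathbb R^d$ with $\|a\|_1\le1$, define

$$\psi^{a,e}_j=\min\Big\{\eta^{r+2}j^{r-1}|\sin2\theta_j|,\ \ (h-|V|)_+,\ \ \Big(\frac{h+a\cdot V}{2}-j\kappa\Big)_+,\ \ (Y^e-\sin^2\theta_j)_+\Big\},\tag{5}$$

where zeroth powers equal $1$. This is a valid summand for an update. Inside the window, its sum over $j$ is approximately proportional to $(1+a\cdot V/h)^rY^e$, and these powers span the required monomials. The model accumulates the moments and solves the normal equations by Cramer's rule. Appendix C gives the program and its error bound.

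A local polynomial can behave badly when $\mu$ is irregular. We therefore clip it to a shrinking interval around the output of Listing 1, which preserves the guarantees of both. Repeating this step over a grid of smoothness levels, in the spirit of Lepski (1990), removes the need to know $\beta$. Both arguments are in Appendix D.

**Corollary 1.** *For every $d$ and $\delta>0$, one ungated Linear RNN satisfies*

$$\mathbb E\int(\hat f_N-f)^2\,d\mu=O\big(N^{-2\beta/(2\beta+d)+\delta}\big)$$

*for all real $\beta>0$, all $\beta$-Hölder $f$ and all regular $\mu$.*

Every Linear RNN can be rewritten as a ReLU RNN (Petrov et al., 2024, Sec. 6). Both results therefore extend to non-linear RNNs, apart from the form of the state matrices.

## 5 Gates Cannot Replace the Rotation

Petrov et al. use only real eigenvalues and rotations through rational fractions of a turn. They also expect their approximation results to persist for diagonal state matrices. For learning, the type of diagonal matters. Complex diagonal matrices suffice by Theorem 1, and real ones do not.

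**Theorem 2.** *Take a Gated Linear RNN of any depth and width, with arbitrary real weights. Suppose that every nonzero eigenvalue of every state matrix has argument in $2\pi\mathbb Q$. Then the following holds for all but finitely many primes $p$.*

*Take any list of $p$ examples with input $0$ and labels in $\{0,1\}$, of which $a$ are ones, where $0<a<p$. If the query is $0$ and the list is repeated cyclically, then*

$$\liminf_{N\to\infty}\,\Big|\hat f_N(0)-\frac ap\Big|>0 .$$

*In particular, the model is not a universal in-context learner.*

The obstruction is arithmetic. On an input of period $p$, passing to the limit only lets the model divide by numbers of the form $1-\lambda^p$. For large primes, such divisions never yield a division by $p$.

*Proof.* **Step 1: the form of the output.** Choose $M\ge1$ such that the $M$-th power of every eigenvalue is real and nonnegative. Let $\Lambda\subset(0,\infty)$ be finite and contain $1$. Say that a real sequence $z$ has *type $\Lambda$* if, for each residue $r$ modulo $Mp$, there are real polynomials $P_\lambda$ such that

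$$z_{r+kMp}=\sum_{\lambda\in\Lambda}P_\lambda(k)\,\lambda^{pk}\qquad\text{for all large }k.\tag{6}$$

The inputs have type $\{1\}$. Affine combinations preserve the type. A nonzero expression (6) is asymptotic to its dominant term, so it eventually has constant sign. Hence ReLU also preserves the type. A gate replaces $\Lambda$ by its set of pairwise products.

Now consider a state with inputs of type $\Lambda$. The vectors $\sigma_k=s_{r+kMp}$ satisfy $\sigma_{k+1}=A^{Mp}\sigma_k+u_k$, where the coordinates of $u_k$ have the form (6). Let $S$ be the shift in $k$. Some polynomial $Q$, with roots among the numbers $\lambda^p$, satisfies $Q(S)u=0$ for large $k$.

Let $\chi$ be the characteristic polynomial of $A^{Mp}$. The Cayley–Hamilton theorem gives $\chi(S)Q(S)\sigma=0$ for large $k$. So the state has the type obtained by adding to $\Lambda$ the nonzero eigenvalues of $A^M$.

None of these enlargements depends on $p$. The output therefore has type $\Lambda$ for one finite set $\Lambda$ determined by the model.

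**Step 2: the possible limits.** Let $\mathcal R\subset\mathbb R$ be the ring generated by $1$, the weights, the elements of $\Lambda$, and the numbers $(1-\lambda)^{-1}$ for $\lambda\in\Lambda\setminus\{1\}$. It is finitely generated and independent of $p$. Every output lies in $\mathcal R$, since a ReLU returns either its argument or zero.

Along each residue class, (6) has a limit in $[-\infty,\infty]$. Suppose that the conclusion fails for $p$. Then one of these limits is $a/p$, which forces $P_1\equiv a/p$ on that class. Apply $\prod_{\lambda\ne1}(S-\lambda^p)^D$ to (6), with $D$ larger than all the degrees. The left side stays in $\mathcal R$, and only the constant term survives on the right. Thus

$$a\prod_{\lambda\ne1}(1-\lambda^p)^D\in p\mathcal R .$$

In $\mathcal R/p\mathcal R$ we have $1-\lambda^p=(1-\lambda)^p$, which is invertible. So is $a$, as it is coprime to $p$. A product of invertible elements vanishes only in the zero ring. Hence $1/p\in\mathcal R$.

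**Step 3: few primes are invertible.** The quotient of the finitely generated $\mathbb Q$-algebra $\mathbb Q[\mathcal R]$ by a maximal ideal is a number field, by the Nullstellensatz. Choose an integer $L\ge1$ whose product with the image of each generator of $\mathcal R$ is an algebraic integer. If $1/p\in\mathcal R$, then $L^k/p$ is an algebraic integer for some $k$. So $p$ divides $L$, which leaves only finitely many primes. ∎

## 6 Discussion and Conclusions

The universality of a fixed Linear RNN does not depend on a carefully written prompt. From raw examples alone, the model can attain the best rate available to any estimator. Gates are not needed for this, whereas an eigenvalue with an irrational angle is needed already to average repeated datasets.

**Finite precision.** Logarithmic precision suffices for any finite horizon $N\ge2$. Suppose that every weight and the result of every operation is perturbed by at most $\tau\le N^{-C}$. Our state matrices have operator norm at most one, so for large $C$ their perturbed powers up to $N$ have norm at most two. All signals are polynomially bounded and the ReLU networks are Lipschitz. Each layer therefore turns an input error $e\le1$ into an output error of at most $N^{O(1)}(e+\tau)$. For large enough $C$, the outputs up to time $N$ change by at most $1/N$, which does not affect the rates.

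**Limitations.** Theorem 2 concerns repeated datasets. We do not know whether a model with real eigenvalues can satisfy (L1) alone, since it might use the randomness of the data as a clock. The theorem also does not cover normalisation layers or input-dependent state matrices. Corollary 1 loses a factor $N^\delta$, and we do not know whether this is necessary. Finally, our positive results are existence results with large constants. Unlike Kim et al. (2024) and Ching et al. (2026), we give no guarantee for pretraining.

## A Compiling Clocked Programs

### A.1 The clock

Let $m$ be the integer nearest to $n\sqrt2$. Then

$$|n\sqrt2-m|=\frac{|m^2-2n^2|}{m+n\sqrt2}.$$

On Pell numbers this equals $(1+O(n^{-2}))/(2\sqrt2\,n)$. On all other positive integers the numerator is at least $2$. Since the sine is increasing on $[0,\pi/2]$ and $\sin x=x+O(x^3)$, we obtain (1).

*Proof of Lemma 1.* Every quasi-polynomial in $t$ is a signal. Indeed, if $z_t=t^a\lambda^t$ and $z_{-1}=0$, then $z_t-\lambda z_{t-1}$ is a multiple of $\mathbf 1[t=0]$ plus terms of lower degree. The claim follows from (S2) by induction.

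Next we build *pulses*. Given a quasi-polynomial $R(n)$, we want the sequence that equals $R(n)$ at the times $in$, for $n\in\mathcal P$, and vanishes elsewhere. We may assume that $R$ is real.

Put $Q(n)=\frac52-n\eta_n$. By (1), for large $n$ we have $Q(n)\ge1$ on Pell numbers and $Q(n)\le-1$ elsewhere. The indicator that $i$ divides $t$ is the quasi-polynomial $i^{-1}\sum_{\zeta^i=1}\zeta^t$. Taking $i$-th roots of the bases in $R$ and $Q$, we obtain quasi-polynomials $\tilde R$ and $\tilde Q$ in $t$. They equal $R(n)$ and $Q(n)$ at $t=in$, and vanish when $i\nmid t$.

Take a polynomial $M(t)\ge|\tilde R(t)|$ and let $G=(M\tilde Q)_+$. Then $\operatorname{clip}(\tilde R,-G,G)$ is a signal, and it equals the desired pulse at all but finitely many times. We correct those times with multiples of $\mathbf 1[t=t_0]$.

By linearity, it remains to treat $R(n,j)=R_0(n)j^b\nu^j$. Let $z$ be the sequence in the lemma. Then $z_t-\nu z_{t-1}$ is the sum of three sequences:

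- the slot sequence for $R(n,j)-\nu R(n,j-1)$, which has lower degree in $j$ and is zero if $b=0$;
- the pulse $\nu R(n,-1)$ at the times $in$;
- the pulse $-\nu R(n,n-1)$ at the times $(i+1)n$.

Induction on $b$ and (S2) finish the proof. ∎

### A.2 The compiler

*Proof of Lemma 2.* **Masks.** Let $\chi_i$ be the indicator of the slots with index $i$. If $z$ is a signal, then so is $z\chi_i$. To see this, choose a polynomial in $n$ that bounds $|z|$ on slot $i$ of round $n$, and let $G$ be its signal from Lemma 1. Then $z\chi_i=\operatorname{clip}(z,-G,G)$.

**Expressions.** An expression $\psi(z,R(n))$ is available whenever $z$ is, by (S1) and Lemma 1. For a loop, suppose that $z$ holds the same value in the slots $i,i+1,i',i'+1$ of a round, where $i+1<i'$. Let $u$ be the running sum of

$$z\,(\chi_i-\chi_{i+1}+\chi_{i'}-\chi_{i'+1}).$$

At step $j$ of slots $i$ and $i'$ we have $u-z=jz$, and $u$ returns to zero after each pair of slots. Let $v$ be the running sum of

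$$\psi\big(z,u-z,R(n,j)\big)\,(\chi_i-\chi_{i'}).$$

Then $v$ holds the value of the loop between slots $i$ and $i'$. After slot $i'$ it is exactly zero again.

**Updates.** Give each update its own signals and its own consecutive slots. Evaluate its expressions in order of dependence, using the first pair of slots of each loop. Use one more pair to form $jz$ and to add the masked summand to the running sum $a_k$. Then undo the loops in reverse order, using their second pairs.

The accumulators $a_1,\dots,a_{k-1}$ do not change during these slots. Each loop therefore sees the same arguments both times, as required. The signal $a_k$ is defined from earlier accumulators only, so the definitions are not circular.

**Schedule.** The returned expression is evaluated in the same way, but it is held for a while before being undone. Suppose that $S$ slots suffice for all the updates and this evaluation. Then $S$ slots also suffice to undo it.

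The first copy starts at slot $10S$, holds its result during the slots $[11S,20S)$, and is finished before slot $21S$. The second copy starts at slot $15S$, holds during $[16S,30S)$, and is finished before slot $31S$.

Let $n^+$ be the round after $n$. Since $n^+\ge2.4n$, the rounds of each copy are disjoint. Since $11n^+\le30n$, the holding periods cover all large times.

Let $z_1,z_2$ be the two result signals, and let $\chi$ be the indicator of the holding periods of the first copy. The signal $z_1\chi+z_2-z_2\chi$ has the required properties, with $c=1/(30S)$. ∎

We always clip the final output to $[0,1]$. By Lemma 2, it suffices from now on to analyse the value returned by one copy in round $n$. Bounded values of $N$ are absorbed into the constants.

## B Error Bounds for the Kernel Program

Sums over $m$ run over the rounds $m\in\mathcal P$ with $m\le n$. These grow geometrically, so $\sum_m m=O(n)$. Constants $C,c>0$ do not depend on $n$ or $q$ unless stated. We choose $n_0$ so that in every round

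$$\tfrac12\le m\eta_m\le2,\qquad 0.9\le h_mm^\alpha\le1.1,\qquad 2\eta_m\le h_m\le\tfrac12 .$$

Let $K_n=\operatorname{div}(A,B)$ be the value returned by Listing 1.

**Bias and variance.** Let the examples be i.i.d., and let $q$ lie in the support of $\mu$. Write

$$k_m(x)=\operatorname{clip}(h_m-|x-q|,0,\eta_m),\qquad p_m=\frac{\mathbb E\,k_m(X)}{\eta_m},\qquad f_m=\frac{\mathbb E[k_m(X)f(X)]}{\mathbb E\,k_m(X)} .$$

Then $0<\mu(\mathbb B(q,h_m/2))\le p_m\le\mu(\mathbb B(q,h_m))$, and

$$\mathbb EB=\sum_m m^3\eta_mp_m\ge n^2p_n/2 .$$

The numbers $\pi_m=m^3\eta_mp_m/\mathbb EB$ sum to one. By (4),

$$b_n:=\frac{\mathbb EA}{\mathbb EB}-f(q)=\sum_m\pi_m\big(f_m-f(q)+O(1/m)\big),\qquad \pi_m\le4\,\frac{m^2p_m}{n^2p_n}.\tag{7}$$

We have $0\le A\le B$. Both are sums of independent terms in $[0,2n]$, so both have variance at most $2n\,\mathbb EB$. Put

$$\Delta_n=\frac{|A-\mathbb EA|+|B-\mathbb EB|}{\mathbb EB}.$$

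The variance bound and Bernstein's inequality give

$$\mathbb E\Delta_n^2\le\frac{C}{np_n},\qquad \mathbb P(\Delta_n>u)\le4e^{-cu^2np_n}\quad(0<u\le1).\tag{8}$$

Suppose that $np_n\ge1$ and $\Delta_n\le\frac12$. Then $B\ge n/4\ge\eta_n$, so (3) applies. Moreover,

$$\frac AB-\frac{\mathbb EA}{\mathbb EB}=\frac{(A-\mathbb EA)-(A/B)(B-\mathbb EB)}{\mathbb EB},$$

which is at most $\Delta_n$ in absolute value. If instead $\Delta_n>\frac12$, we use $K_n\in[0,2]$. In both cases,

$$|K_n-f(q)|\le4\Delta_n+|b_n|+C/n\qquad\text{whenever }np_n\ge1.\tag{9}$$

**Property (L1).** We use the differentiation theorem for Borel probability measures (see Devroye, 1981). It states that, for $\mu$-almost every $q$, the $\mu$-averages of $f$ over $\mathbb B(q,r)$ tend to $f(q)$ as $r\to0$, and $\liminf_{r\to0}\mu(\mathbb B(q,r))/r^d>0$.

Fix such a $q$. Since $k_m(x)=\int_{h_m-\eta_m}^{h_m}\mathbf 1[|x-q|\le r]\,dr$, we have $f_m\to f(q)$. Also $np_n\ge c_qn^{1-\alpha d}$, where $\alpha d<1$. Hence $\pi_m\to0$ as $n\to\infty$ for each fixed $m$, and (7) gives $b_n\to0$. By (8), $\sum_{n\in\mathcal P}\mathbb E\Delta_n^2<\infty$, so $\Delta_n\to0$ almost surely. Now apply (9).

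**Property (L2).** Let $\varphi_y$ be the limiting frequency of $(q,y)$. For large $m$, the kernel equals $\eta_m\mathbf 1[X=q]$ on the finite set of examples. Round $m$ reads the times $[im,(i+1)m)$ for a fixed $i$.

Apart from $O(1)$ positions, an occurrence of $(q,y)$ contributes $m^2\eta_m$ to $A$ if it lies in the first $ym$ positions, and nothing otherwise. There are $\varphi_yym+o(m)$ such occurrences. So round $m$ adds

$$m^3\eta_m\Big(\sum_y y\varphi_y+o(1),\ \sum_y\varphi_y+o(1)\Big)$$

to $(A,B)$. The factors $m^3\eta_m$ tend to infinity, so (3) gives $K_n\to\sum_y y\varphi_y/\sum_y\varphi_y$.

**Uniform convergence.** Under the assumptions of Theorem 1(b), $p_n\ge ch_n^d$ for all $q$. Uniform continuity of $f$ and (7) then give $\sup_q|b_n|\to0$.

The quantities $A$, $B$ and their expectations are $Cn^3$-Lipschitz in $q$, while $\mathbb EB\ge cn$. So $\sup_q\Delta_n\to0$ as soon as this holds for the maximum over a grid of spacing $n^{-3}$. On the grid it holds almost surely, by (8), a union bound and the Borel–Cantelli lemma. Again apply (9).

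**The rate for $\beta\le1$.** For any $\mu$, any $x$ and $0<r\le R$,

$$\int_{\mathbb B(x,R)}\frac{d\mu(q)}{\mu(\mathbb B(q,r))}\le(3R/r)^d.$$

Indeed, the ball splits into at most $(3R/r)^d$ cubes of side at most $r$, and each contributes at most one. Using this directly, and then after Fubini's theorem, we get

$$\int\frac{d\mu}{p_n}\le Ch_n^{-d},\qquad\int\frac{p_m}{p_n}\,d\mu\le C(h_m/h_n)^d.$$

The Hölder condition gives $|f_m-f(q)|+1/m\le Ch_m^\beta$. Jensen's inequality in (7) and the bound $h_m^{2\beta+d}\le C/m$ now yield

$$\int b_n^2\,d\mu\le C\sum_m\frac{m^2}{n^2}\,\frac{h_m^{2\beta+d}}{h_n^d}\le\frac{C}{nh_n^d}.$$

By (8) and (9), $\mathbb E(K_n-f(q))^2\le C(b_n^2+1/(np_n))$. This also holds trivially when $np_n<1$. Integrating gives the bound $C/(nh_n^d)\le Cn^{-2\beta/(2\beta+d)}$. This proves Theorem 1 for $\beta\le1$. ∎

## C Error Bound for the Local Polynomial Program

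**Lemma 3.** *For every rational $\beta>0$, some clocked program returns a value $L_n\in[0,2]$ with the following property. If $f$ is $\beta$-Hölder and $\mu$ is regular, then for all $q$ and all $u\ge1$,*

$$\mathbb P\big(|L_n-f(q)|>Cu\,\varepsilon_n\big)\le Ce^{-u},\qquad\varepsilon_n=n^{-\beta/(2\beta+d)}.$$

*Proof.* Take $\alpha=1/(2\beta+d)$ in (2), and put $g_n=J/n$. By (1), $g_n=(1+O(n^{-2}))h_n$.

**Moments from one slot.** For $y\in[0,1]$, consider $F_y(\theta)=|\sin2\theta|\,\mathbf 1[\sin^2\theta<y]$. It has period $\pi$ and mean $2y/\pi$, and its variation is bounded uniformly in $y$.

The number $\sqrt2$ has bounded partial quotients. Its first $k$ multiples modulo one therefore have discrepancy $O(\log(k+1)/k)$. By Koksma's inequality, the error of an average over these points is at most the variation times the discrepancy (Kuipers and Niederreiter, 1974, Ch. 2, Thms. 3.4 and 5.1). Thus $\sum_{j<k}F_y(\theta_j)=2yk/\pi+O(\log(k+1))$. Partial summation gives, uniformly in $s,y\in[0,1]$,

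$$\sum_{0\le j<sn}j^{r-1}F_y(\theta_j)=\frac{2n^r}{\pi r}\Big(s^ry+O\Big(\frac{\log n}{n}\Big)\Big).\tag{10}$$

Let $w_j$ be the first entry of the minimum in (5). It is at most $\bar w=\eta^{r+2}n^{r-1}=O(n^{-3})$, and we take $n_0$ large enough that $\bar w\le\kappa$.

Fix $(V,Y)$ with $|V|\le h-\bar w$. Put $s=(1+a\cdot V/h)/2$ and $y=Y^e$. The third entry in (5) is then $\kappa(sn-j)_+$, so

$$w_j\,\mathbf 1[j<sn-1]\,\mathbf 1[\sin^2\theta_j<y-\bar w]\ \le\ \psi_j^{a,e}\ \le\ w_j\,\mathbf 1[j<sn]\,\mathbf 1[\sin^2\theta_j<y].$$

By (10), $\sum_j\psi_j^{a,e}=\omega_n(s^rY^e+O(\log n/n))$, where $\omega_n=2\eta^{r+2}n^r/(\pi r)\asymp n^{-2}$.

The polynomials $x\mapsto(1+a\cdot x)^r$ with $\|a\|_1\le1$ span all polynomials of degree at most $r$. This follows from the multinomial theorem and the linear independence of the monomials in $a$. So for each $|\nu|\le2\ell$, a fixed linear combination $\Psi_j^{\nu,e}$ of the summands (5) satisfies

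$$\sum_{j<n}\Psi_j^{\nu,e}(V,Y)=\omega_n\Big((V/g_n)^\nu Y^e+O\Big(\frac{\log n}{n}\Big)\Big)\qquad\text{for }|V|\le h-\bar w.\tag{11}$$

For all $V$ we also have

$$|\Psi_j^{\nu,e}|\le C\,\frac{\omega_n}{n}\,\mathbf 1[|V|\le h].\tag{12}$$

The shell $h-\bar w<|V|\le h$ has probability $O(h^{d-1}\bar w)=O(h^d/n)$.

**The program.** Let $k=2\ell+5$. The program performs the weighted updates

$$Z_{\nu,e}\mathrel{+}=n^{k-|\nu|}J^{|\nu|}\sum_{j<n}\Psi_j^{\nu,e}.$$

It then forms the numbers $n^{|\nu|}J^{2\ell-|\nu|}Z_{\nu,e}$ exactly. Up to the common factor $J^{2\ell}n^k\omega_nh_n^d$, which tends to infinity, these are

$$T_{\nu,e}=\frac{Z_{\nu,e}}{g_n^{|\nu|}\,n^k\omega_nh_n^d}.$$

The program divides them by their largest absolute value. It arranges the results into a matrix and a vector following the pattern

$$G=(T_{\nu+\nu',0})_{|\nu|,|\nu'|\le\ell},\qquad v=(T_{\nu,1})_{|\nu|\le\ell}.$$

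Using multiplication, it computes the determinant $D$ of the matrix, and the determinant $D'$ obtained when the column $\nu'=0$ is replaced by the vector. It returns $L_n=\operatorname{div}(D',D)$.

**Concentration.** Put $c_m=m^k\omega_m/(n^k\omega_n)$, so that $c_n=1$. We use repeatedly that

$$c_m\le C(m/n)^3,\qquad(h_m/h_n)^{b}\le C\,n/m\quad\text{for }0\le b\le2\beta+d.\tag{13}$$

Let $U=V/g_n$, and define the ideal moments

$$T^*_{\nu,e}=h_n^{-d}\sum_mc_m\,\mathbb E\big[\mathbf 1\{|V|\le h_m\}\,U^\nu Y^e\big].$$

They are bounded, by (13). From (11), (12) and the bound on the shell,

$$|\mathbb ET_{\nu,e}-T^*_{\nu,e}|\le C\sum_mc_m(h_m/h_n)^{2\ell+d}\,\frac{\log m}{m}\le C\,\frac{\log n}{n}\le C\varepsilon_n.$$

Each $T_{\nu,e}$ is a sum of independent terms. By (12) and (13), a term from round $m$ has size at most

$$\frac{Cc_m(h_m/h_n)^{2\ell}}{mh_n^d}\le\frac{C}{nh_n^d}\le C\varepsilon_n^2 .$$

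The expected absolute values of the terms sum to at most $C\sum_mc_m(h_m/h_n)^{2\ell+d}\le C$. The variance is therefore at most $C\varepsilon_n^2$. With $\Delta=\max_{\nu,e}|T_{\nu,e}-T^*_{\nu,e}|$, Bernstein's inequality gives

$$\mathbb P(\Delta>Cu\,\varepsilon_n)\le Ce^{-u}\qquad(u\ge1).\tag{14}$$

**The normal equations.** Form $G^*$ and $v^*$ from $T^*$ in the same pattern. Each round contributes a positive semidefinite matrix to $G^*$. The window of round $n$ contains a cube of side $h_n$ that lies in $[0,1]^d$ and has a corner at $q$. The monomials are linearly independent on a cube and the density is bounded below, so $G^*\succeq cI$.

Taylor's theorem gives $f(X)=\sum_{|\nu|\le\ell}\tau_\nu U^\nu+O(|V|^\beta)$, with $\tau_0=f(q)$. By (13),

$$|v^*-G^*\tau|\le Ch_n^\beta\sum_mc_m(h_m/h_n)^{\ell+\beta+d}\le C\varepsilon_n.$$

Hence $((G^*)^{-1}v^*)_0=f(q)+O(\varepsilon_n)$.

Suppose that $\Delta+\varepsilon_n$ is below a small constant. Then $\max|T_{\nu,e}|$ and $\det G$ lie between positive constants, so every division in the program satisfies the hypothesis of (3). The normalising factor cancels in Cramer's rule. Thus

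$$L_n=\operatorname{clip}\big((G^{-1}v)_0,0,1\big)+O(1/n),$$

and so $|L_n-f(q)|\le C(\Delta+\varepsilon_n)$. If $\Delta+\varepsilon_n$ is above that constant, the same bound holds because $L_n\in[0,2]$. The lemma follows from (14). ∎

## D Combining the Programs

**Theorem 1 for $\beta>1$.** Run Listing 1 with $\alpha_0=1/(2+d)$, together with the program of Lemma 3. Use (2) to form $\rho_n\sim n^{-\alpha_0/2}$, and return

$$\operatorname{clip}(L_n,\ K_n-\rho_n,\ K_n+\rho_n).$$

Since $\rho_n\to0$, parts (a) and (b) are inherited from $K_n$.

For part (c), $f$ is Lipschitz and $\mu$ is regular. With $h_m$ denoting the bandwidth of Listing 1, (7) gives

$$|b_n|\le C\sum_m(m/n)^2(h_m/h_n)^dh_m\le Cn^{-\alpha_0}.$$

Apply (8) with $u=\rho_n/8$, and then (9). For large $n$ we obtain $\mathbb P(|K_n-f(q)|>\rho_n)\le4e^{-cn^{\alpha_0}}$.

Outside this event, the clipping interval contains $f(q)$, so clipping does not increase the error of $L_n$. Integrating the tail bound of Lemma 3 gives a mean squared error of $O(\varepsilon_n^2)$, uniformly in $q$. ∎

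**Corollary 1.** Choose an integer $k\ge1$ such that $\xi=1/(2k+2)$ satisfies $3\xi\le\delta$. For $1\le i\le k$, let $\beta_i$ be the rational number with $\beta_i/(2\beta_i+d)=i\xi$. Let $L^{(i)}$ be the value returned by the program of Lemma 3 for $\beta_i$. Form $\rho_i\sim n^{-(i-1/2)\xi}$ by (2), and set

$$F_1=L^{(1)},\qquad F_{i+1}=\operatorname{clip}\big(L^{(i+1)},\,F_i-\rho_i,\,F_i+\rho_i\big).$$

The program returns $F_k$.

Given $\beta$, put $e=\beta/(2\beta+d)$ and $i=\lfloor e/\xi\rfloor\le k$. If $i=0$, the claim follows because the output is bounded.

Otherwise, $f$ is $\beta_l$-Hölder for every $l\le i$. Apply Lemma 3 with $u=\log n$. For large $n$, with probability $1-O(1/n)$, we have $|L^{(l)}-f(q)|\le\rho_l/2$ for all $l\le i$. On this event the first $i-1$ clips are inactive, so $F_i=L^{(i)}$. Consequently

$$|F_k-f(q)|\le\frac{\rho_i}{2}+\sum_{l\ge i}\rho_l\le Cn^{-e+3\xi/2}.$$

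The mean squared error is therefore $O(n^{-2e+\delta})$, uniformly in $q$. ∎
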